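# Rate-optimal adaptive finite elements for $L^2$ Dirichlet boundary control on Lipschitz polygons and polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dirichlet boundary control of a convection diffusion equation with box-constrained controls in $L^2(\Gamma)$, on a Lipschitz polygon or polyhedron that need not be convex. A weighted first-order formulation turns the very weak state equation into a coercive problem, which we discretize by Lagrange elements of any degree $k$. We construct a residual estimator that is reliable and, up to oscillation, efficient for a total error dominating the control and state errors. Its square bounds the error in the cost. With exact discrete solves, the adaptive loop converges linearly without a fineness condition on the initial mesh. For small marking parameters it attains the optimal rate for the total error, and at least twice that rate for the cost. On polygons, with a specified weight, the cost error with $N$ elements is $O(N^{-1})$ for $k=1$ and a desired state in $H^1$. It is $O(N^{-k})$ if the data are smooth and the control has finitely many switching points. The constants depend on the diffusion and regularization parameters.

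**Keywords:** Dirichlet boundary optimal control; very weak solution; a posteriori error estimate; goal-oriented adaptivity; optimal convergence rates

## 1. Introduction

Flow and transport processes are often steered through their boundary values, and a computation should then deliver the optimal control and its cost. Corners, edges and control constraints make the solution singular, so meshes are generated by the loop

$$\textbf{SOLVE}\to\textbf{ESTIMATE}\to\textbf{MARK}\to\textbf{REFINE}.\tag{1}$$

One wants to know whether the estimator controls the quantities of interest, and whether (1) converges as fast as the best sequence of meshes.

We study these questions for the problem

$$\underset{u\in U^{ad}}{\text{minimize}}\quad J(y,u)=\frac12\|y-y^d\|_{L^2(\Omega)}^2+\frac\omega2\|u\|_{L^2(\Gamma)}^2\tag{2}$$

subject to

$$\nabla\cdot(-\epsilon\nabla y+\beta y)+\alpha y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma,\tag{3}$$

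where

$$U^{ad}=\{u\in L^2(\Gamma):u^a\le u\le u^b\}.\tag{4}$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz polygon or polyhedron with boundary $\Gamma$. The constants satisfy $\epsilon,\omega>0$, $\alpha\ge0$ and $-\infty\le u^a<u^b\le\infty$. We assume $\beta\in W^{1,\infty}(\Omega)^n$, $\nabla\cdot\beta=0$ and $f,y^d\in L^2(\Omega)$.

The state is only a very weak solution, and the control is determined by the normal derivative of the adjoint state in $L^2(\Gamma)$. The usual energy norm does not control this quantity.

A priori estimates are available for convex polygons [1,2], general polygons [3], boundary concentrated meshes [4], convex polyhedra [5], and the local discontinuous Galerkin (LDG) method [6]. Less is known about adaptivity. Optimal rates have been proved for distributed controls [7]. For Dirichlet controls, the estimator in [8] and the convergence result in [9] concern the different problem with an $H^{1/2}(\Gamma)$ control cost. Du and Cai [10] derive residual estimators for an unconstrained $L^2(\Gamma)$ problem with the state in $H^1(\Omega)$, a regularity that fails in general on nonconvex domains.

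Our starting point is the work of Yücel [11], who applies the dual weighted residual technique [12,13] to an LDG discretization of (2)–(4) on convex polygons. The exact weights and active sets in his error representation are replaced by computable approximations. Neither reliability of the resulting estimator nor convergence of (1) is proved, and the reported effectivity indices grow under refinement. We know of no published proof of optimal rates for an adaptive method for (2)–(4), even on a convex polygon.

Using a different discretization, we prove the following.

- There is a computable estimator $\eta_h$ with
$$\|u-u_h\|^2_{L^2(\Gamma)}+\|y-y_h\|^2_{L^2(\Omega)}+|J(y,u)-J(y_h,u_h)|\le C\eta_h^2 .$$
It is equivalent to the best total error on the mesh, oscillation included (Theorem 3.4).
- The adaptive loop, with exact solves and a data approximation step, converges linearly for every marking parameter. For small marking parameters it converges with the optimal rate (Theorems 4.2 and 4.3). These results need no convexity, no assumption on the active set and no fine initial mesh.
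- On polygons the cost converges like $N^{-k}$, under the assumptions on the weight, the data and the switching points given in Theorem 4.4.

The total error includes an auxiliary potential of the state. We do not claim robustness as $\epsilon\to0$ or $\omega\to0$.

The discretization combines first-order system least squares [14] for the adjoint with the $LL^*$ idea [15] for the state. Weights at corners and edges were used for div–curl systems in [16,17]. The key point here is that a single weight, the distance to the corners or edges, gives both coercivity and an $L^2(\Gamma)$ normal trace on every Lipschitz polygon and polyhedron. The Dirichlet control then acts as a Neumann datum. The rate analysis follows [18–20], with quasi-orthogonality in the relaxed sense of Feischl [21]. That property was recently extended to monotone nonlinear equations in [22]; we give a direct proof for our optimality system.

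Section 2 contains the reformulation and its discretization. Section 3 treats error control, and Section 4 the adaptive algorithm. Section 5 concludes.

## 2. Model problem

We write $\|\cdot\|_S$ for the norm of $L^2(S)$ and omit $S=\Omega$. The inner products on $\Omega$ and $\Gamma$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$, and $\mathbf n$ is the outer unit normal. For $n=2$, curls and cross products are formed after embedding into $\mathbb R^3$.

Let $\Sigma$ be the set of corners if $n=2$, and the union of the closed edges if $n=3$. Put $r=\operatorname{dist}(\cdot,\Sigma)$ and fix a Lipschitz function $\varrho\simeq r$ on $\overline\Omega$, for instance $\varrho=r$.

Unless stated otherwise, constants in $\lesssim$ and $\simeq$ depend only on $\Omega,\varrho,\epsilon,\beta,\alpha,\omega$, the polynomial degree and the initial mesh. We will use Hardy's inequality $\|\phi/r\|\lesssim\|\nabla\phi\|$ for $\phi\in H_0^1(\Omega)$.

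### 2.1. A coercive formulation

Let $\mathbf W$ be the Hilbert space of vector fields with

$$\|\psi\|_{\mathbf W}^2=\|r^{1/2}\nabla\psi\|^2+\|r^{-1/2}\psi\|^2<\infty,\qquad\psi\times\mathbf n=0\ \text{ on }\Gamma\setminus\Sigma .$$

Smooth fields in $\mathbf W$ that vanish near $\Sigma$ are dense. Indeed, with $\chi_t=\min\{1,(r/t-1)_+\}$ we have $\chi_t\psi\to\psi$ in $\mathbf W$ as $t\to0$. Away from $\Sigma$ the boundary is flat. There one localizes, reflects the tangential components oddly and the normal component evenly, and mollifies.

**Lemma 2.1.** *Put $D(\psi)=\|r^{1/2}\operatorname{div}\psi\|+\|r^{1/2}\operatorname{curl}\psi\|$. Then*

$$\|\psi\|_\Gamma\lesssim\|\psi\|_{\mathbf W}\lesssim D(\psi)+\|\psi\|\qquad\forall\psi\in\mathbf W .$$

**Proof.** We may assume that $\psi$ is smooth and vanishes near $\Sigma$. There is a smooth field $\mathbf m$ with $\mathbf m\cdot\mathbf n\ge1$ a.e. on $\Gamma$ [23, Lemma 1.5.1.9]. The divergence theorem for $|\psi|^2\mathbf m$ gives the first inequality. We prove the second in three steps.

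*Step 1.* We use a Rellich identity; compare the $H^{1/2}$ regularity theory in [24]. The field $\mathbf V=2(\mathbf m\cdot\psi)\psi-|\psi|^2\mathbf m$ satisfies

$$\operatorname{div}\mathbf V=2(\mathbf m\cdot\psi)\operatorname{div}\psi+2\sum_{i,j}m_i\psi_j(\partial_j\psi_i-\partial_i\psi_j)+O(|\psi|^2).$$

Since $\psi$ is normal on $\Gamma$, we have $\mathbf V\cdot\mathbf n=|\psi|^2\,\mathbf m\cdot\mathbf n$ there. Hence

$$\|\psi\|_\Gamma^2\lesssim\|r^{-1/2}\psi\|\,D(\psi)+\|\psi\|^2.\tag{5}$$

*Step 2.* The fractional Hardy inequality [25] states that $\||\mathbf x|^{-1/2}v\|_{\mathbb R^2}\lesssim\|v\|_{\dot H^{1/2}(\mathbb R^2)}$. Apply it at each corner, or in the planes orthogonal to each edge. This gives the first of the following estimates, and the second is its dual:

$$\|r^{-1/2}v\|_{\mathbb R^n}\lesssim\|v\|_{\dot H^{1/2}(\mathbb R^n)},\qquad\|g\|_{\dot H^{-1/2}(\mathbb R^n)}\lesssim\|r^{1/2}g\|_{\mathbb R^n}.\tag{6}$$

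Extend $\psi$ by zero. Its distributional curl has no boundary part. Its divergence has the boundary part $-\sum_F\lambda_F\,ds$, where $F$ runs through the flat faces of $\Gamma$ and $\lambda_F=\psi\cdot\mathbf n|_F$. The Helmholtz decomposition in the Fourier variable $\kappa$ therefore gives $\psi=\psi_0+\sum_F\psi_F$, where $\psi_0$ is generated by the volume parts. By (6),

$$\|r^{-1/2}\psi_0\|\lesssim\|\psi_0\|_{\dot H^{1/2}}\lesssim D(\psi).$$

In coordinates with $F\subset\{x_n=0\}$, we have $\widehat\psi_F(\kappa)=i\kappa|\kappa|^{-2}\widehat\lambda_F(\kappa')$. The normal component of $\psi_F$ equals $-\operatorname{sign}(x_n)$ times the function with Fourier transform $|\kappa'||\kappa|^{-2}\widehat\lambda_F(\kappa')$. Thus each component of $\psi_F$ has the same modulus as a function $v$ with $|\widehat v|\le|\kappa'||\kappa|^{-2}|\widehat\lambda_F|$. Since

$$\int_{\mathbb R}|\kappa'|^2|\kappa|^{-3}\,d\kappa_n=2,$$

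we obtain $\|v\|_{\dot H^{1/2}}\lesssim\|\lambda_F\|_F$. Using (6) again,

$$\|r^{-1/2}\psi\|\lesssim D(\psi)+\|\psi\|_\Gamma .$$

Together with (5) and Young's inequality, this yields $\|r^{-1/2}\psi\|\lesssim D(\psi)+\|\psi\|$.

*Step 3.* Let $\mathbf v\in H^1(\Omega)^n$ vanish near $\Sigma$ and have zero tangential trace. Then

$$\|\nabla\mathbf v\|^2=\|\operatorname{div}\mathbf v\|^2+\|\operatorname{curl}\mathbf v\|^2.\tag{7}$$

For smooth fields this is integration by parts: on a flat face the boundary integrand is $\mathbf v\cdot\mathbf n$ times the surface divergence of the tangential part, which is zero. The general case follows by density. Taking $\mathbf v=\chi_tr^{1/2}\psi$ and letting $t\to0$ gives

$$\|r^{1/2}\nabla\psi\|\lesssim D(\psi)+\|r^{-1/2}\psi\|,\tag{8}$$

which completes the proof. □

The derivation of (8) applies to every field that is $H^1$ away from $\Sigma$, has zero tangential trace, and makes the right-hand side finite.

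Set $X=H_0^1(\Omega)\times\mathbf W$. The norm of $X$, or of $X^2$, with integrals restricted to $S$ is denoted by $\|\cdot\|_{X(S)}$. For $v=(\phi,\psi)\in X$ define

$$L_0v=\operatorname{div}\psi+\epsilon^{-1}\beta\cdot\psi+\alpha\phi,\qquad L_1v=\psi+\epsilon\nabla\phi,\qquad L_2v=\operatorname{curl}\psi,$$

$$a(v,v')=(\varrho L_0v,L_0v')+(L_1v,L_1v')+(\varrho L_2v,L_2v'),$$

$$Bv=\psi\cdot\mathbf n,\qquad\mathcal Cv=\varrho L_0v .$$

The operators $B:X\to L^2(\Gamma)$ and $\mathcal C:X\to L^2(\Omega)$ are bounded.

For $g\in L^2(\Omega)$, let $z_g\in H_0^1(\Omega)$ solve $-\epsilon\Delta z_g-\beta\cdot\nabla z_g+\alpha z_g=g$. The very weak solution $y=y(u)\in L^2(\Omega)$ of (3) is defined by

$$(y,g)=(f,z_g)-\epsilon\langle u,\partial_{\mathbf n}z_g\rangle\qquad\forall g\in L^2(\Omega).\tag{9}$$

**Theorem 2.2.** *We have $a(v,v)\simeq\|v\|_X^2$ on $X$. For every $u\in L^2(\Gamma)$, the solution of (9) is $y=\mathcal C\xi$, where $\xi\in X$ solves*

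$$a(\xi,v)=(f,\phi)+\langle u,Bv\rangle\qquad\forall v=(\phi,\psi)\in X.\tag{10}$$

**Proof.** Boundedness of $a$ is clear. Since $\nabla\cdot\beta=0$, integration by parts gives

$$\epsilon\|\nabla\phi\|^2+\alpha\|\phi\|^2=(L_0v,\phi)+(L_1v,\nabla\phi-\epsilon^{-1}\beta\phi).$$

By Hardy's inequality, $\|\nabla\phi\|\lesssim a(v,v)^{1/2}$. The definitions of $L_1$, $L_0$ and $L_2$ give the same bound for $\|\psi\|$ and $D(\psi)$. Lemma 2.1 now proves coercivity.

Next we show that $v_g=(z_g,-\epsilon\nabla z_g)$ belongs to $X$. On a bounded Lipschitz domain, a function in $H_0^1$ with Laplacian in $L^2$ lies in $H^{3/2}$ [26, Theorem B]. Extending $\nabla z_g$ to $H^{1/2}(\mathbb R^n)$ and using (6), we obtain $r^{-1/2}\nabla z_g\in L^2(\Omega)$. By reflection, $z_g$ is $H^2$ away from $\Sigma$. Hence (8) applies and $v_g\in X$. In particular, (9) is meaningful.

Finally, $L_0v_g=g$ and $L_1v_g=L_2v_g=0$. Testing (10) with $v_g$ gives (9) for $y=\mathcal C\xi$. □

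Problem (2)–(4) is thus a strictly convex problem with a coercive state equation and bounded control and observation operators. Let $\Pi$ be the pointwise projection onto $[u^a,u^b]$. The unique solution is characterized by $x=(\xi,\zeta)\in X^2$ with

$$\begin{aligned}
a(\xi,v)&=(f,\phi)+\langle u,Bv\rangle&&\forall v\in X,\\
a(\zeta,v)&=(y-y^d,\mathcal Cv)&&\forall v\in X,\\
y&=\mathcal C\xi,\qquad u=\Pi(-B\zeta/\omega).
\end{aligned}\tag{11}$$

Here $\zeta=v_{y-y^d}=(z,-\epsilon\nabla z)$ consists of the usual adjoint state and its flux.

### 2.2. Discretization

Let $\mathcal T_0$ be a conforming simplicial mesh of $\Omega$, admissibly labelled for newest vertex bisection. Let $\mathbb T$ be the set of its conforming refinements. We use the following facts [19,27].

- The meshes in $\mathbb T$ are uniformly shape regular.
- Two meshes have a coarsest common refinement, and $\#(\mathcal T\oplus\mathcal T')\le\#\mathcal T+\#\mathcal T'-\#\mathcal T_0$.
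- Let $\operatorname{refine}(\mathcal T,\mathcal M)$ be the coarsest refinement in which all elements of $\mathcal M$ are bisected. If $\mathcal T$ arises from $\mathcal T_0$ by such steps with marked sets $\mathcal M_j$, then

$$\#\mathcal T-\#\mathcal T_0\lesssim\sum\nolimits_j\#\mathcal M_j.\tag{12}$$

Fix $k\ge1$. For $\mathcal T_h\in\mathbb T$, let $X_h\subset X$ consist of the continuous piecewise polynomials of degree at most $k$. We replace $X$ by $X_h$ in (10) and leave the control undiscretized, as in [28]. The discrete solution $x_h=(\xi_h,\zeta_h)$, $y_h$, $u_h$ is characterized by (11) with $X_h$ in place of $X$.

For any $\tilde x=(\tilde\xi,\tilde\zeta)\in X^2$, put $\tilde y=\mathcal C\tilde\xi$, $\tilde u=\Pi(-B\tilde\zeta/\omega)$ and

$$\mathcal R^y(v)=(f,\phi)+\langle\tilde u,Bv\rangle-a(\tilde\xi,v),\qquad\mathcal R^z(v)=(\tilde y-y^d,\mathcal Cv)-a(\tilde\zeta,v).$$

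The next lemma is of the type established in [29].

**Lemma 2.3.** *Let $V\subset X$ be a closed subspace, and let $x_V$ solve (11) with $V$ in place of $X$. For $\tilde x\in V^2$,*

$$\|x_V-\tilde x\|_X\simeq\|\mathcal R^y\|_{V^*}+\|\mathcal R^z\|_{V^*}.$$

*In particular, $\|x-x_h\|_X\lesssim\inf_{\tilde x\in X_h^2}\|x-\tilde x\|_X$.*

**Proof.** Write $(e_\xi,e_\zeta)=x_V-\tilde x$ and $e_u=u_V-\tilde u$. For $v\in V$,

$$a(e_\xi,v)=\langle e_u,Bv\rangle+\mathcal R^y(v),\qquad a(e_\zeta,v)=(\mathcal Ce_\xi,\mathcal Cv)+\mathcal R^z(v).$$

Since $\Pi$ is Lipschitz, the residuals are bounded by the error.

Conversely, the projection satisfies $\omega\|e_u\|_\Gamma^2\le-\langle e_u,Be_\zeta\rangle$. Testing the first equation with $e_\zeta$ and the second with $e_\xi$ gives

$$\|\mathcal Ce_\xi\|^2+\omega\|e_u\|_\Gamma^2\le\mathcal R^y(e_\zeta)-\mathcal R^z(e_\xi).$$

The equations also give

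$$\|x_V-\tilde x\|_X\lesssim\|e_u\|_\Gamma+\|\mathcal Ce_\xi\|+\|\mathcal R^y\|_{V^*}+\|\mathcal R^z\|_{V^*}.$$

Young's inequality proves the equivalence. Applying it with $V=X_h$ and with $V=X$ gives $\|x_h-\tilde x\|_X\lesssim\|x-\tilde x\|_X$ for $\tilde x\in X_h^2$. □

## 3. Goal-oriented error control

We first represent the error in the cost. The complementarity terms turn out to be quadratic in the total error, so the exact active sets need not be approximated.

**Theorem 3.1.** *Put $\Psi=\langle\omega u+B\zeta,u_h-u\rangle$ and $\Psi_h=\langle\omega u_h+B\zeta_h,u-u_h\rangle$. Then*

$$\begin{aligned}
J(y,u)-J(y_h,u_h)&=a(\xi-\xi_h,\zeta-\zeta_h)-\tfrac12\|y-y_h\|^2+\tfrac\omega2\|u-u_h\|_\Gamma^2+\Psi_h,\\
J(y(u_h),u_h)-J(y,u)&=\tfrac12\|y-y(u_h)\|^2+\tfrac\omega2\|u-u_h\|_\Gamma^2+\Psi .
\end{aligned}\tag{13}$$

*Both differences are bounded in modulus by $C\|x-x_h\|_X^2$.*

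**Proof.** Expand the quadratic functional $J$ about $(y,u)$. By (11) and its discrete version,

$$(y-y^d,y_h-y)=a(\zeta,\xi_h-\xi)=a(\zeta-\zeta_h,\xi_h-\xi)+\langle u_h-u,B\zeta_h\rangle .$$

This gives the first identity. The second follows in the same way from $(y-y^d,y(u_h)-y)=\langle u_h-u,B\zeta\rangle$.

The projection formulas imply $\Psi,\Psi_h\ge0$, and

$$\Psi+\Psi_h=\langle\omega(u-u_h)+B(\zeta-\zeta_h),u_h-u\rangle\lesssim\|x-x_h\|_X^2 .$$

The other terms are bounded by the continuity of $a$, $B$, $\mathcal C$ and the control-to-state map. □

### 3.1. Weighted primal and dual residuals

For a closed element $K\in\mathcal T_h$, let $D_K$ be the union of the elements that meet $K$, and set

$$h_K=|K|^{1/n},\qquad r_K=\max_Kr,\qquad w_K=\min\{h_K/r,\,(h_K/r)^{1/2}\}.$$

Shape regularity gives $h_K\lesssim r_K$, and $r_K\simeq r_{K'}$ for neighbouring elements.

If $K\cap\Sigma=\emptyset$, the sum of the hat functions of the vertices of $K$ equals one on $K$, vanishes on $\Sigma$, and has gradient $O(h_K^{-1})$. Hence $r\simeq r_K$ on $K$. If $K\cap\Sigma\ne\emptyset$, then $r_K\simeq h_K$. Since $\Sigma$ has codimension two, in both cases

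$$\int_Kr^{-1}\lesssim\frac{|K|}{r_K},\qquad w_K\gtrsim\frac{h_K}{r_K}\ \text{ on }K,\qquad\int_Sw_K\lesssim|S|\frac{h_K}{r_K},\tag{14}$$

where $S$ is $K$ or one of its faces. The square root in $w_K$ ensures integrability on faces that meet $\Sigma$.

Let $\tilde x\in X_h^2$, and let $g$ be a piecewise polynomial of degree at most $k$ that replaces $y^d$. We define two sets of quantities:

| | $Y_0$ | $Y_1$ | $Y_2$ | $f_0$ | $b$ |
|---|---|---|---|---|---|
| state | $\tilde y$ | $L_1\tilde\xi$ | $\varrho L_2\tilde\xi$ | $f$ | $\tilde u$ |
| adjoint | $\varrho(L_0\tilde\zeta-\tilde y+g)$ | $L_1\tilde\zeta$ | $\varrho L_2\tilde\zeta$ | $0$ | $0$ |

For each row, the residuals on elements $K$ and faces $E$ are

$$\begin{aligned}
R_K&=f_0-\alpha Y_0+\epsilon\operatorname{div}Y_1,&\mathbf R_K&=\nabla Y_0-\epsilon^{-1}\beta Y_0-Y_1-\operatorname{curl}Y_2,\\
G_E&=-\epsilon[\![Y_1\cdot\mathbf n]\!],&\mathbf G_E&=-[\![Y_0\mathbf n+Y_2\times\mathbf n]\!]\qquad(E\not\subset\Gamma),\\
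G_E&=0,&\mathbf G_E&=(b-Y_0)\mathbf n\qquad(E\subset\Gamma).
\end{aligned}$$

The brackets denote the sum of the two traces, each with its own outer normal. Elementwise integration by parts shows that

$$\sum_K\int_K(R_K\phi+\mathbf R_K\cdot\psi)+\sum_E\int_E(G_E\phi+\mathbf G_E\cdot\psi)\tag{15}$$

equals $\mathcal R^y(v)$ for the first row, and $\mathcal R^z(v)+(y^d-g,\mathcal Cv)$ for the second.

Let $\nu_K(\tilde x,g)^2$ be the sum over both rows of

$$h_K^2\|R_K\|_K^2+h_K\|w_K^{1/2}\mathbf R_K\|_K^2+\sum_{E\subset\partial K}\Big(h_K\|G_E\|_E^2+\|w_K^{1/2}\mathbf G_E\|_E^2\Big).$$

Define $\operatorname{osc}_K(\tilde x,g)$ in the same way, after subtracting from each residual its $L^2$ projection onto polynomials of degree $k+2$. By (14), $\operatorname{osc}_K\lesssim\nu_K$. If $\beta$ is constant and $\varrho$ is piecewise affine on $\mathcal T_0$, only $f$ and $\tilde u$ contribute to the oscillation.

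Let $y_h^d$ be the elementwise projection of $y^d$ onto polynomials of degree $k$, orthogonal in $L^2$ with weight $\varrho$. The error indicators are

$$\eta_K^2=\nu_K(x_h,y_h^d)^2+\mu_K^2,\qquad\mu_K=\|\varrho^{1/2}(y^d-y_h^d)\|_K.\tag{16}$$

We write $\eta_h(\mathcal M)^2=\sum_{K\in\mathcal M}\eta_K^2$ and $\eta_h=\eta_h(\mathcal T_h)$. The quantities $\nu_h$, $\mu_h$ and $\operatorname{osc}_h$ are formed likewise. The best total error on $\mathcal T_h$, including oscillation, is

$$\mathcal E(\mathcal T_h)=\inf_{\tilde x\in X_h^2}\big(\|x-\tilde x\|_X+\operatorname{osc}_h(\tilde x,y_h^d)\big)+\mu_h .$$

### 3.2. Reliability and efficiency

**Lemma 3.2.** *There is a linear map $I_h:X\to X_h$ such that $(e,\mathbf e)=v-I_hv$ satisfies*

$$\frac{\|e\|_K^2+r_K\|\mathbf e\|_K^2}{h_K^2}+\frac{\|e\|_{\partial K}^2+r_K\|\mathbf e\|_{\partial K}^2}{h_K}+\|v-I_hv\|_{X(K)}^2\lesssim\|v\|_{X(D_K)}^2 .$$

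*If $v$ is a discrete function on a refinement of $\mathcal T_h$ that leaves $D_K$ unchanged, then $I_hv=v$ on $K$.*

**Proof.** For $\phi$ use the Scott–Zhang operator. For $\psi$, assign to each Lagrange node an element containing it. For a boundary node, choose an element with a boundary face through that node. Evaluate at the node the $L^2$ projection of $\psi$ onto polynomials of degree $k$ on this element. Keep the value at interior nodes, keep its normal part on $\Gamma\setminus\Sigma$, and replace it by zero on $\Sigma$.

This defines an admissible field. Discrete fields vanish on $\Sigma$, because they are normal to two nonparallel faces there. The last assertion follows.

Suppose $D_K\cap\Sigma=\emptyset$. Then $r\simeq r_K\gtrsim h_K$ on $D_K$. We use Poincaré's inequality, and Friedrichs' inequality for the discarded tangential parts. They show that each nodal value on $K$ differs from the mean of $\psi$ over $D_K$ by at most $Ch_K^{1-n/2}\|\nabla\psi\|_{D_K}$. Hence

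$$\|\mathbf e\|_K+h_K\|\nabla\mathbf e\|_K\lesssim h_K\|\nabla\psi\|_{D_K}.$$

Otherwise $r\lesssim h_K\simeq r_K$ on $D_K$. The nodal values are then bounded by $Ch_K^{(1-n)/2}\|r^{-1/2}\psi\|_{D_K}$. By (14) and an inverse estimate,

$$h_K^{-1/2}\|\mathbf e\|_K\lesssim\|\mathbf e\|_{\mathbf W(K)}\lesssim\|\psi\|_{\mathbf W(D_K)}.$$

In both cases the face term follows from $\|\mathbf e\|_{\partial K}^2\lesssim h_K^{-1}\|\mathbf e\|_K^2+\int_K|\mathbf e||\nabla\mathbf e|$. □

**Lemma 3.3.** *For discrete arguments $(\tilde x,g)$ and $(\tilde x',g')$,*

$$|\nu_K(\tilde x,g)-\nu_K(\tilde x',g')|\lesssim\|\tilde x-\tilde x'\|_{X(D_K)}+\|\varrho^{1/2}(g-g')\|_{D_K}.$$

*The same estimate holds for $\operatorname{osc}_K$.*

**Proof.** Denote the right-hand side by $h_K^{n/2}M$, and let $(\phi,\psi)$ be either component of $\tilde x-\tilde x'$. Norm equivalence for polynomials gives, on each element of $D_K$,

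$$|\phi|+|\nabla\phi|\lesssim M,\qquad|\psi|\lesssim r_K^{1/2}M,\qquad|\nabla\psi|+|g-g'|\lesssim r_K^{-1/2}M .$$

Each further derivative costs a factor $h_K^{-1}$, and $|\nabla\varrho|\lesssim r_K/h_K$. Consequently the differences of $Y_0,Y_2,b$ are $O(r_K^{1/2}M)$, and that of $Y_1$ is $O(M)$. The gradients of the differences of the $Y_i$ obey these bounds with an extra factor $h_K^{-1}$.

The differences of $h_KR_K$ and $G_E$ are therefore $O(M)$ in $L^\infty$. Those of $h_K\mathbf R_K$ and $\mathbf G_E$ are $O(r_K^{1/2}M)$. The assertion for $\nu_K$ follows from (14). The one for $\operatorname{osc}_K$ follows because the polynomial projections are bounded in $L^\infty$. □

For a refinement $\widehat{\mathcal T}$ of $\mathcal T_h$, we mark the associated quantities with a hat and put

$$\Delta^2=\|\widehat x-x_h\|_X^2+\|\varrho^{1/2}(\widehat y^d-y_h^d)\|^2=\|\widehat x-x_h\|_X^2+\mu_h^2-\widehat\mu^2 .$$

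Let $\mathcal N$ be the set of $K\in\mathcal T_h$ whose patch $D_K$ contains a refined element. Then $\#\mathcal N\lesssim\#\widehat{\mathcal T}-\#\mathcal T_h$.

**Theorem 3.4.** *On every mesh $\mathcal T_h\in\mathbb T$,*

$$\|u-u_h\|_\Gamma+\|y-y_h\|\lesssim\|x-x_h\|_X\lesssim\eta_h\lesssim\|x-x_h\|_X+\operatorname{osc}_h(x_h,y_h^d)+\mu_h.\tag{17}$$

*Both cost differences in (13) are bounded in modulus by $C\eta_h^2$. Moreover,*

$$\eta_h\simeq\mathcal E(\mathcal T_h),\qquad\Delta\lesssim\eta_h(\mathcal N).\tag{18}$$

**Proof.** The first inequality follows from the boundedness of $B$ and $\mathcal C$.

The residuals of $x_h$ vanish on $X_h$, so we may replace $v$ by $v-I_hv$ in them. By (14), (15) and Lemma 3.2,

$$|\mathcal R^y(v)|+|\mathcal R^z(v)|\lesssim\sum_K\eta_K\|v\|_{X(D_K)}.$$

If $v\in\widehat X$, only elements of $\mathcal N$ contribute. Lemma 2.3 with $V=X$ and $V=\widehat X$ gives

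$$\|x-x_h\|_X\lesssim\eta_h,\qquad\|\widehat x-x_h\|_X\lesssim\eta_h(\mathcal N).$$

Also $\mu_h^2-\widehat\mu^2\le\mu_h(\mathcal N)^2$. This proves reliability and the bound for $\Delta$. The cost bounds follow from Theorem 3.1.

For efficiency we use bubble functions [30]. Test (15) with each projected element residual times the element bubble. Then test with each projected face residual, extended polynomially, times the face bubble. On a boundary face the vector residual is a multiple of the constant normal, so all these functions belong to $X$.

By (14), a polynomial field satisfies $\|\psi\|_{\mathbf W(K)}\lesssim r_K^{1/2}h_K^{-1}\|\psi\|_K$. Also by (14), in norms of polynomials the weight $w_K$ is equivalent to $h_K/r_K$. For example, with a bar denoting the projection,

$$h_Kr_K^{-1/2}\|\overline{\mathbf R}_K\|_K\lesssim\|\mathcal F\|_{*,K}+h_Kr_K^{-1/2}\|\mathbf R_K-\overline{\mathbf R}_K\|_K .$$

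Here $\|\mathcal F\|_{*,K}$ is the norm of the functional (15) on functions supported in $K$. The face residuals $\mathbf G_E$ are bounded in the same way with the factor $(h_K/r_K)^{1/2}$, and the scalar residuals by the unweighted argument. Summing, and using the finite overlap of the supports, we get

$$\nu_h\lesssim\|\mathcal R^y\|_{X^*}+\|\mathcal R^z\|_{X^*}+\mu_h+\operatorname{osc}_h .$$

Lemma 2.3 completes the proof of (17).

Reliability and $\operatorname{osc}_h\lesssim\nu_h$ give $\mathcal E(\mathcal T_h)\lesssim\eta_h$. The converse follows from (17), Lemma 3.3 and the bound $\|x_h-\tilde x\|_X\lesssim\|x-\tilde x\|_X$. □

## 4. Convergence of the adaptive method

### 4.1. The adaptive loop

Since $y^d$ is only square integrable, bisection need not reduce $\mu_h$ by a fixed factor. We therefore approximate $y^d$ separately.

The sum of $\mu_K^2$ over the children of an element does not exceed its value on that element. The tree algorithm of Binev and DeVore [31], followed by conforming closure, then provides a routine $\operatorname{data}(\tau)$ with the following property; see also [32]. It returns $\mathcal T\in\mathbb T$ with $\mu(\mathcal T)\le\tau$ and, for a fixed $c>0$,

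$$\#\mathcal T-\#\mathcal T_0\lesssim\#\mathcal T'-\#\mathcal T_0\qquad\text{for all }\mathcal T'\in\mathbb T\text{ with }\mu(\mathcal T')\le c\tau.\tag{19}$$

**Algorithm 1.** Given $0<\theta\le1$, repeat for $\ell=0,1,\dots$:

1. **SOLVE.** Compute $x_\ell,y_\ell,u_\ell$ on $\mathcal T_\ell$.
2. **ESTIMATE.** Compute the indicators (16). Stop if $\eta_\ell=0$.
3. **MARK.** Choose $\mathcal M_\ell\subset\mathcal T_\ell$ of minimal cardinality with $\eta_\ell(\mathcal M_\ell)^2\ge\theta\eta_\ell^2$.
4. **REFINE.** Set $\mathcal T_{\ell+1}=\operatorname{refine}(\mathcal T_\ell,\mathcal M_\ell)\oplus\operatorname{data}\big(\sqrt{\theta/10}\,\eta_\ell\big)$.

If the algorithm stops, the discrete solution is exact and we continue all sequences constantly.

### 4.2. Linear convergence

System (11) is nonsmooth, and its Galerkin errors do not satisfy a Pythagoras identity. The following substitute uses no compactness.

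**Lemma 4.1.** *There is a sequence $\varphi(m)\to0$, independent of $\ell$, of the refinements and of $f,y^d,u^a,u^b$, such that*

$$\frac1m\sum_{j=\ell}^{\ell+m-1}\|x_{j+1}-x_j\|_X^2\le\varphi(m)\|x-x_\ell\|_X^2 .$$

**Proof.** Equip $X$ with the inner product $a$, and let $P_j$ be the orthogonal projection onto $X_j$. Put $M=\|x-x_\ell\|$. For a sequence $v=(v_j)_{j\ge\ell}$ in a Hilbert space, set

$$[v]_m^2=\frac1m\sum_{j=\ell}^{\ell+m-1}\|v_{j+1}-v_j\|^2 .$$

The increments $P_{j+1}-P_j$ are mutually orthogonal projections. Hence

$$[(P_j\xi)]_m+[(P_j\zeta)]_m\lesssim m^{-1/2}M.\tag{20}$$

*Step 1.* For every bounded sequence in $X$ and every integer $1\le p\le m$,

$$[(P_jv_j)]_m\le(1+p)[v]_m+\sqrt{2/p}\,\sup_j\|v_j\|.\tag{21}$$

To prove this, split the indices into at most $2m/p$ consecutive blocks of length at most $p$. If $j_0$ is the first index in the block of $j$, then

$$P_{j+1}v_{j+1}-P_jv_j=P_{j+1}(v_{j+1}-v_j)+(P_{j+1}-P_j)(v_j-v_{j_0})+(P_{j+1}-P_j)v_{j_0}.$$

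The first term has root mean square at most $[v]_m$. By the Cauchy–Schwarz inequality within each block, the second has root mean square at most $p[v]_m$. The squared norms of the third sum to at most $\|v_{j_0}\|^2$ on each block. This proves (21).

Call a sequence *slow* if $\sup_j\|v_j\|\le CM$ and $[v]_m\le o(1)M$ as $m\to\infty$, with $C$ and $o(1)$ as uniform as in the statement. Letting first $m$ and then $p$ tend to infinity in (21), we see that $(P_jv_j)$ is slow whenever $(v_j)$ is slow.

*Step 2.* For $e\in L^2(\Gamma)$ define

$$\Xi_j(e)=P_j\xi-\xi+P_jB^*e,\qquad Z_j(e)=P_j\zeta-\zeta+P_j\mathcal C^*\mathcal C\,\Xi_j(e).$$

By (20) and Step 1, these maps take slow sequences to slow sequences. With $e_j=u_j-u$, the discrete equations read

$$\xi_j-\xi=\Xi_j(e_j),\qquad\zeta_j-\zeta=Z_j(e_j).$$

It therefore suffices to show that $(e_j)$ is slow.

Put $\Lambda=\|B\|^2\|\mathcal C\|^2$ and $\tau=(\omega+\Lambda)^{-1}$. The function $e_j$ is a fixed point of

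$$\Phi_j(e)=\Pi\Big(u+e-\tau\big(\omega(u+e)+B\zeta+BZ_j(e)\big)\Big)-u .$$

The linear part of $BZ_j$ is $BP_j\mathcal C^*\mathcal CP_jB^*$, which is self-adjoint with spectrum in $[0,\Lambda]$. Thus $\Phi_j$ is a contraction with factor $q_0=\Lambda/(\omega+\Lambda)$. By (11), $\|\Phi_j(0)\|_\Gamma\lesssim M$ for $j\ge\ell$.

Let $e_j^0=0$ and $e_j^{i+1}=\Phi_j(e_j^i)$. Then

$$\|e_j^i\|_\Gamma\lesssim M,\qquad\|e_j-e_j^i\|_\Gamma\lesssim q_0^iM .$$

Since $\Pi$ is nonexpansive,

$$[e^{i+1}]_m\le[e^i]_m+\tau\|B\|\,[(Z_j(e_j^i))]_m .$$

By induction, $(e_j^i)_j$ is slow for each fixed $i$. Finally, $[e]_m\le[e^i]_m+Cq_0^iM$. Letting first $m$ and then $i$ tend to infinity shows that $(e_j)$ is slow. □

**Theorem 4.2.** *For every $0<\theta\le1$ there are $C>0$ and $q\in(0,1)$ such that Algorithm 1 satisfies*

$$\eta_{\ell+m}\le Cq^m\eta_\ell\qquad\forall\ell,m\ge0 .$$

**Proof.** Evaluate the residuals of $(x_h,y_h^d)$ on a refinement $\widehat{\mathcal T}$. No jumps occur on new faces inside old elements. On a child $K'$ of $K$ we have

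$$h_{K'}=2^{-1/n}h_K,\qquad w_{K'}\le2^{-1/(2n)}w_K .$$

Put $\lambda=1-2^{-1/(2n)}$, so that $\lambda>1/10$. Lemma 3.3 on $\widehat{\mathcal T}$ gives

$$\widehat\nu\le\big(\nu_h^2-\lambda\,\nu_h(\mathcal T_h\setminus\widehat{\mathcal T})^2\big)^{1/2}+C\Delta.\tag{22}$$

Together with (18) and $\widehat\mu\le\mu_h$, this implies

$$\widehat\eta\lesssim\eta_h\qquad\text{for every refinement }\widehat{\mathcal T}.\tag{23}$$

In step $j$ of the algorithm, the bracket in (22) is at most

$$\eta_j^2-\lambda\eta_j(\mathcal M_j)^2\le(1-\lambda\theta)\eta_j^2 .$$

Moreover $\mu_{j+1}^2\le\theta\eta_j^2/10$. Young's inequality therefore gives some $q_1<1$ with

$$\eta_{j+1}^2\le q_1\eta_j^2+C\big(\|x_{j+1}-x_j\|_X^2+\mu_j^2-\mu_{j+1}^2\big).$$

As in [21], we sum over $j=\ell,\dots,\ell+m-1$. By (23), Lemma 4.1 and reliability,

$$m\,\eta_{\ell+m}^2\lesssim\sum_{j=\ell+1}^{\ell+m}\eta_j^2\lesssim\big(1+m\varphi(m)\big)\eta_\ell^2,$$

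with constants depending also on $\theta$. Hence $\eta_{\ell+m_0}\le\eta_\ell/2$ for some $m_0$ independent of $\ell$. Iterating this bound, and using (23) for the remaining steps, proves the theorem. □

### 4.3. Optimal rates

For $s>0$ define

$$\mathbb A_s=\sup_{N\in\mathbb N_0}(N+1)^s\min\{\mathcal E(\mathcal T):\mathcal T\in\mathbb T,\ \#\mathcal T-\#\mathcal T_0\le N\}.$$

Thus $\mathbb A_s<\infty$ means that optimally chosen meshes achieve the rate $N^{-s}$. Put $N_\ell=\#\mathcal T_\ell-\#\mathcal T_0+1$.

**Theorem 4.3.** *There is $\theta_*>0$, independent of $f,y^d,u^a,u^b$ and $s$, with the following property. If $0<\theta\le\theta_*$ and $\mathbb A_s<\infty$, then Algorithm 1 satisfies*

$$\|u-u_\ell\|_\Gamma+\|y-y_\ell\|\lesssim\eta_\ell\lesssim\mathbb A_sN_\ell^{-s},$$

$$|J(y,u)-J(y_\ell,u_\ell)|+|J(y,u)-J(y(u_\ell),u_\ell)|\lesssim\mathbb A_s^2N_\ell^{-2s}.$$

*The constants depend additionally on $\theta$ and $s$.*

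**Proof.** Let $\widehat{\mathcal T}$ be a refinement of $\mathcal T_\ell$. Outside $\mathcal N$ the elements and the values $\mu_K$ are unchanged. Lemma 3.3 and (18) give

$$\eta_\ell\le\eta_\ell(\mathcal N)+\widehat\eta+C\Delta\le\widehat\eta+C_1\eta_\ell(\mathcal N).$$

Set $\theta_*=(2C_1)^{-2}$. If $\widehat\eta\le\eta_\ell/2$, then $\mathcal N$ satisfies the marking criterion. By minimality,

$$\#\mathcal M_\ell\le\#\mathcal N\lesssim\#\widehat{\mathcal T}-\#\mathcal T_\ell .$$

For every $\tau>0$ there is a mesh $\mathcal T^\tau$ with

$$\mathcal E(\mathcal T^\tau)\le\tau,\qquad\#\mathcal T^\tau-\#\mathcal T_0\le(\mathbb A_s/\tau)^{1/s}.$$

Choose $\tau=c_1\eta_\ell$ and $\widehat{\mathcal T}=\mathcal T_\ell\oplus\mathcal T^\tau$. By (18) and (23), $\widehat\eta\le\eta_\ell/2$ for a sufficiently small fixed $c_1$. Therefore

$$\#\mathcal M_\ell\lesssim(\mathbb A_s/\eta_\ell)^{1/s}.$$

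Let $\mathcal T_\ell^d$ be the mesh returned by the data routine in step $\ell$. Since $\mu\le\mathcal E$, (19) gives the same bound for $\#\mathcal T_\ell^d-\#\mathcal T_0$. The overlay with $\mathcal T_\ell^d$ can be produced by repeatedly marking the current elements that are bisected in $\mathcal T_\ell^d$. This requires at most $\#\mathcal T_\ell^d-\#\mathcal T_0$ marks in total. By (12) and Theorem 4.2,

$$N_\ell-1\lesssim\sum_{j<\ell}(\mathbb A_s/\eta_j)^{1/s}\lesssim(\mathbb A_s/\eta_\ell)^{1/s}.$$

Since also $\eta_\ell\lesssim\eta_0\lesssim\mathbb A_s$, we obtain $\eta_\ell\lesssim\mathbb A_sN_\ell^{-s}$. Theorem 3.4 gives the remaining bounds. □

### 4.4. Explicit rates on polygons

The number $\mathbb A_s$ involves the auxiliary variable $\xi$. We now give conditions in two dimensions under which neither this variable nor reentrant corners reduce the rate.

**Theorem 4.4.** *Let $n=2$ and $\varrho(\mathbf x)=\prod_{\mathbf a\in\Sigma}|\mathbf x-\mathbf a|$. Assume one of the following.*

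*(a) $k=1$ and $y^d\in H^1(\Omega)$.*

*(b) $k\ge1$, and $\beta,f,y^d$ are smooth on $\overline\Omega$. There is a finite set $\mathcal S$ with $\Sigma\subset\mathcal S\subset\Gamma$ such that, on each component of $\Gamma\setminus\mathcal S$, one of the identities $u=u^a$, $u=u^b$, $\omega u=-B\zeta$ holds throughout.*

*Then $\mathbb A_{k/2}<\infty$. For $\theta\le\theta_*$, Algorithm 1 therefore gives*

$$\|u-u_\ell\|_\Gamma+\|y-y_\ell\|=O(N_\ell^{-k/2}),\qquad|J(y,u)-J(y_\ell,u_\ell)|=O(N_\ell^{-k}).$$

**Proof.** Constants may now depend on the data. In case (a) put $\mathcal S=\Sigma$.

*Step 1: decay at the corners.* Let $\chi=\max(r,t)^{-\delta}$ with $t>0$ and $0<\delta\le1/4$. Then $|\nabla\chi|\le\delta\chi/r$. For $v\in X$ and $v'=(\phi',\psi')=\chi v$, the product rule gives

$$\chi L_iv=L_iv'-c_i,\qquad\chi^{-1}L_i(\chi^2v)=L_iv'+c_i,$$

where $|c_0|+|c_2|\lesssim\delta|\psi'|/r$ and $|c_1|\lesssim\delta|\phi'|/r$. By Hardy's inequality and Theorem 2.2,

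$$a(v,\chi^2v)\ge(c-C\delta^2)\|\chi v\|_X^2 .$$

Fix $\delta$ so small that the factor is positive.

Testing the adjoint equation with $\chi^2\zeta$ gives

$$\|\chi\zeta\|_X\lesssim\|\chi\varrho^{1/2}(y-y^d)\|\lesssim1 .$$

Since $|u|\le|\Pi(0)|+|B\zeta|/\omega$, we also have $\|\chi u\|_\Gamma\lesssim1$. Testing the state equation with $\chi^2\xi$ now gives $\|\chi\xi\|_X\lesssim1$. These bounds are uniform in $t$. Taking $t=R$, we find for $(\phi,\psi)\in\{\xi,\zeta\}$ that

$$\|(\phi,\psi)\|_{X(\{r<R\})}+\|\phi/r\|_{\{r<R\}}\lesssim R^\delta.\tag{24}$$

*Step 2: higher derivatives.* Consider a disc or half-disc away from $\Sigma$. There, each equation in (11) is a second-order system whose principal parts are multiples of the Laplacian. It satisfies a Gårding inequality by (7), and tangential translations preserve its essential boundary conditions. The method of difference quotients thus gives the local implications, with estimates,

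$$u\in H^{m-1/2},\ f\in H^{m-1}\ \Rightarrow\ \xi\in H^{m+1},\qquad y-y^d\in H^m\ \Rightarrow\ \zeta\in H^{m+1},$$

for $1\le m\le k$.

Clearly $\xi\in H^{m+1}$ implies $y\in H^m$. Also $\zeta\in H^m$ implies $u\in H^{m-1/2}$. For $m=1$ this holds because $\Pi$ is Lipschitz, and for $m>1$ it holds away from $\mathcal S$ by (b). By induction, $x$ is $H^2$ away from $\Sigma$ and $H^{k+1}$ away from $\mathcal S$.

We apply these estimates on $A_R=\Omega\cap\{R<|\mathbf x-\mathbf a|<2R\}$, for $\mathbf a\in\mathcal S$ and small $R$, after dilating a slightly larger annulus to unit size.

If $\mathbf a$ is a corner, multiply the vector components by $R^{1/2}$. The weight becomes $\varrho/R\simeq1$, and all lower-order and coupling coefficients stay bounded with the required derivatives. The boundary datum becomes $R^{1/2}u$. This is the projection of the rescaled $-B\zeta/\omega$ onto $[R^{1/2}u^a,R^{1/2}u^b]$. The remaining data are $O(R^{1/2})$, and the rescaled solution is $O(R^\delta)$ in $H^1$ by (24).

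If $\mathbf a\notin\Sigma$, subtract the constant $x(\mathbf a)$, which satisfies the essential boundary conditions locally, and dilate without a factor. The new data are $O(R)$. The rescaled solution is $O(R^{1/2})$ in $H^1$, since $H^2\subset W^{1,4}\subset C^{1/2}$.

Let $|x|_{m,S}$ be the sum of $\|\nabla^m\phi\|_S+\|r^{1/2}\nabla^m\psi\|_S$ over both components of $x$. Scaling back gives

$$R^{m-1}|x|_{m,A_R}\lesssim R^\delta\qquad(2\le m\le k+1).\tag{25}$$

Near the corners, Sobolev embedding on the dilated annuli also gives

$$|\phi|+r^{1/2}|\psi|\lesssim r^\delta.\tag{26}$$

*Step 3: a graded mesh.* We use a standard construction; compare [33]. For small $h>0$ put $\gamma=\delta/(2k)$ and $t=h^{1/\gamma}$. Starting from $\mathcal T_0$, repeatedly mark all $K$ with

$$h_K>\max\{t,\ h\operatorname{dist}(K,\mathcal S)^{1-\gamma}\}.$$

In a generation with element size $H$, the number of marked elements is at most a constant times

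$$1+H^{-2}\min\{1,(H/h)^{2/(1-\gamma)}\}.$$

Summing over the generations with $H\gtrsim t$ and using (12), we obtain a mesh $\mathcal T_h$ with $O(h^{-2})$ elements.

*Step 4: approximation.* Let $\tilde x$ be the Lagrange interpolant of $x$, with value zero at the corners, and put

$$d_K=\|x-\tilde x\|_{X(K)}+\nu_K(\tilde x,y_h^d)+\mu_K .$$

Only boundedly many patches $D_K$ contain a corner, and they have diameter $O(t)$. On them, (24) and (26) give $\|x\|_{X(D_K)}+\|\tilde x\|_{X(D_K)}\lesssim t^\delta$. Moreover $\nu_K(0,0)+\|\varrho^{1/2}y^d\|_{D_K}\lesssim t^{1/2}$. By Lemma 3.3, $d_K\lesssim t^\delta$ for these elements.

On every other patch, $x$ is $H^2$ and the residuals formed with $(x,y^d)$ vanish. Interpolation and trace estimates, together with the Lipschitz continuity of $\Pi$, give

$$d_K\lesssim h_K^m\big(|x|_{m+1,D_K}+|y^d|_{H^m(D_K)}\big),\qquad m\in\{1,k\},$$

whenever the right-hand side is finite.

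Use $m=1$ if $\operatorname{dist}(K,\mathcal S)\le C_0t$, with $C_0$ fixed and large. By (25) near the corners, and by $H^2$ regularity near the other points of $\mathcal S$, these elements contribute $O(t^{2\delta})$ to $\sum_Kd_K^2$.

Use $m=k$ for the rest. On their patches the distance to $\mathcal S$ is comparable to a single dyadic value $R$, and $h_K\lesssim hR^{1-\gamma}$. By (25), their contribution is at most a constant times

$$h^{2k}\sum_{R\lesssim1\ \text{dyadic}}R^{2k(1-\gamma)}R^{2\delta-2k}=h^{2k}\sum_{R\lesssim1\ \text{dyadic}}R^{\delta}\lesssim h^{2k}.$$

Since $t^\delta=h^{2k}$ and $\operatorname{osc}_K\lesssim\nu_K$, we conclude that $\mathcal E(\mathcal T_h)\lesssim h^k$. Hence $\mathbb A_{k/2}<\infty$, and Theorem 4.3 applies. □

## 5. Conclusions

A weighted first-order formulation places $L^2(\Gamma)$ Dirichlet boundary control in a coercive setting on every Lipschitz polygon and polyhedron. It yields an estimator that controls the control, the state and the cost, and an adaptive method that is rate optimal for small marking parameters. These results require no information on the active set. Such information enters only in the explicit higher-order rates of Theorem 4.4(b).

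Optimality refers to the total error $\mathcal E$ as a function of the number of elements, with exact discrete solves. For the cost we prove an upper bound only, since the terms of the first identity in (13) may cancel. The analysis does not cover the LDG scheme of [11], and we report no numerical experiments. Robustness in the convection dominated limit and the inclusion of inexact solvers are left for future work.
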